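# An approximation scheme for the maximum-area knapsack problem with freely rotating convex polygons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial time approximation scheme for packing a maximum-area subset of given convex polygons in a unit square bin, when each polygon may be translated and rotated by any angle. The bin is not enlarged, and nothing is assumed about the fatness, the length or the number of vertices of the polygons. The result extends to instances whose profit/area ratios differ by at most a fixed factor, and it appears to be new even for rectangles. We first achieve a small *additive* error, by showing that rotations can free almost all small items from the boundary and from the large items. We then remove the additive error by analyzing the items that are almost as long as the diagonal. The running time is polynomial for each fixed accuracy, but our proof gives no explicit bound on the exponent.

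*Keywords:* Knapsack problem; Convex polygons; Non-orthogonal packing; Approximation schemes

## 1. Introduction

In the two-dimensional geometric knapsack problem, pieces are cut from a single sheet. A basic objective is to use as much of the sheet as possible, so that the profit of a piece is its area. Caprara, Lodi and Monaci [1] gave an approximation scheme for this objective under three restrictions: the items are rectangles, their edges stay parallel to those of the bin, and the packing has two stages. Bansal et al. [2] gave a scheme for the problem without the third restriction. Here we drop all three. In the *Convex Knapsack Problem* (CKP), the items are arbitrary convex polygons and may be rotated by arbitrary angles. We show that the CKP with a square bin and area profits has an approximation scheme.

As far as we know, no such scheme was available even for rectangles. The schemes in [2] and in Kar, Khan and Wiese [3], the latter for unit profits, allow only rotations by right angles. The closest work is that of Merino and Wiese [4], who study the CKP with arbitrary profits. For polynomially bounded data they obtain a constant factor in quasi-polynomial time, and in polynomial time for triangles. They reach the optimal profit in quasi-polynomial time if the bin may be slightly enlarged. Polynomial schemes with an enlarged bin are known for circles and other fat objects [5–7]. Without enlargement, Acharya et al. [7] give schemes under translations for discs, for small fat convex objects, and for a class of fat polygons with obtuse angles; see [8] for related work on bin packing. Deciding whether all items of a CKP instance fit is complete for the existential theory of the reals [9].

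There are three difficulties.

1. Thin items cannot be rounded to a square grid. We use a recursive decomposition into cells that follow the items, and round a linear program over the types of these cells (Lemma 2).
2. A few large items may carry much of the profit, so they can be neither removed nor shrunk, and thin items may be jammed between them. We prove that such a jam can always be undone at a small loss of area (Lemma 8).
3. As in [1], the optimum may be tiny, in which case an additive guarantee is useless. This is the subject of Section 3.

We take from [1] the two-step plan, the separation of scales, and the use of a mixed-integer program. Shifted grids come from [10], recursion over polygonal cells from [11], and the placement of large items by real algebraic methods from [5,7]. Tilting a stack to fit it between parallel walls goes back to Erdős and Graham [12]. Classifying items by how close their length is to that of the diagonal is an idea of [4].

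### Problem definition and notation

The bin is a unit square $Q$. Item $j\in N=\{1,\dots,n\}$ is a convex polygon $P_j$ with rational vertices and a rational profit $p_j$. We write $|S|$ for the area of $S$, and assume throughout that $0\le p_j\le |P_j|$. A *copy* of an item is its image under a rotation and a translation. Two sets *overlap* if their interiors meet. A *packing* is a set of non-overlapping copies of distinct items inside $Q$.

Let opt be the largest profit of a packing and $V$ the largest area of a packing. We will compute a packing of profit at least $\mathrm{opt}-\varepsilon V$, in polynomial time for every fixed $\varepsilon>0$. For area profits, this is a *Polynomial Time Approximation Scheme* (PTAS). The coordinates in the output are real algebraic numbers. Accuracy parameters are assumed to be small reciprocals of integers, and the constants in $O(\cdot)$ are absolute.

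We often use the following fact [13].

**(R)** A Boolean combination of polynomial inequalities, of fixed degree and in a fixed number of variables, can be solved in polynomial time. The solution found is algebraic of bounded degree.

Two convex polygons do not overlap exactly when a line separates them. Hence (R) lets us place a fixed number of items subject to containment and non-overlap conditions.

A point $c$ is *$C$-central* in a convex body $S$ if $S-S\subseteq C(S-c)$. The centroid is 3-central. Writing $S^\lambda:=c+\lambda(S-c)$, we have

$$S^\lambda+\theta(S-S)\subseteq S^{\lambda+C\theta}. \tag{1}$$

Unless stated otherwise, $c$ is the centroid. A *vertical shear* of *slope* $\sigma$ is a map $(x,y)\mapsto(x,y+\sigma x+b)$.

**Lemma 1.** *Let $S$ be a convex body, $M$ a linear map, and $\sigma>0$ small.*

*(i) If $M$ is within $\sigma$ of the identity, then $(1+O(\sigma))MS$ contains a copy of $S$.*

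*(ii) Suppose that $M$ is a vertical shear of slope $O(\sigma)$, and that $S$ has diameter at least 1 and lies in a horizontal strip of height $O(\sigma)$. Then $(1+O(\sigma^2))MS$ contains a copy of $S$.*

**Proof.** Put the centroid at the origin. Take an orthonormal basis $e_1,e_2$ with $e_1$ along a diameter of $S$. Let $d$ and $h\le d$ be the extents of $S$ along $e_1$ and $e_2$. Then $dh/2\le|S|\le dh$, and the box $B:=[-d,d]\times[-h,h]$ satisfies $B/4\subseteq S-S\subseteq B$.

Let $R$ be the rotation taking $e_1$ to the direction of $Me_1$, so that $L:=M^{-1}R$ is upper triangular. Suppose its diagonal entries are within $\theta$ of 1, and its off-diagonal entry is at most $\theta d/h$ in absolute value. Then $LS\subseteq S+2\theta B\subseteq(1+24\theta)S$, that is, $RS\subseteq(1+24\theta)MS$.

In case (i) we may take $\theta=O(\sigma)$. In case (ii), $e_1$ has slope $O(\sigma)$, so $Me_1$ has length $1+O(\sigma^2)$. Moreover, $\det L=1$, the off-diagonal entry is $O(\sigma)$, and $h/d=O(\sigma)$. So we may take $\theta=O(\sigma^2)$. □

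## 2. An "asymptotic" PTAS

In this section we find a packing of profit at least $\mathrm{opt}-3\varepsilon$. The basic tool is the next lemma, which is proved in Sections 2.1 and 2.2. Its last sentence is needed only in Section 3.

**Lemma 2.** *Let each item $j$ have a family $\mathcal A_j$ of convex bodies in $[0,1]^2$, called its admissible shapes, each of area at least $p_j$. Suppose that, given a convex polygon with a fixed number of rational vertices, we can find a member of $\mathcal A_j$ inside it, or report that there is none, in polynomial time. Let $z^*$ be the largest profit of a set of items that have non-overlapping admissible shapes.*

*For every fixed $\eta>0$ we can find, in polynomial time, items of total profit at least $z^*-\eta$, shapes $S_j\in\mathcal A_j$, and affine maps $\Psi_j$ with coefficients within $\eta$ of those of the identity, such that the sets $\Psi_j(S_j)$ do not overlap. If the $x$-range of every admissible shape contains $[1/4,3/4]$, the maps $\Psi_j$ can be taken to be vertical shears.*

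Let $U\subseteq Q$ be a union of squares of the grid of mesh $\sigma$, and let $N'\subseteq N$. Apply Lemma 2 to $N'$, with the copies inside $U$ as admissible shapes. Enlarge the result by a factor $1+O(\eta)$ and use Lemma 1(i). For small $\eta$, this gives non-overlapping copies within distance $\sigma$ of $U$, whose profit is at least that of the best packing of $N'$ in $U$, minus $\sigma$. We call this procedure $\mathrm{FILL}(N',U)$.

The algorithm, shown in Fig. 1, places a few items exactly and the others by FILL. It refines the grid until a lower bound and an upper bound are close. We write $U^+$ for $U$ together with all grid squares that touch it.

> **Algorithm APTAS$_{\rm CKP}$.** For $K=1/\varepsilon,\,1/\varepsilon+1,\dots$, let $\sigma:=1/(100K^2)$. In Steps (a) and (b), try every set $L$ of at most $K$ items and every union $U$ of grid squares.
>
> **(a) Lower bound.** If $U^+\subseteq Q$ and $L$ has a packing that does not overlap $U^+$, add $\mathrm{FILL}(N\setminus L,U)$ to it. Let $z_a$ be the best profit obtained.
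>
> **(b) Upper bound.** Let $N'$ be the set of items of area at most $1/K$. If $L\cap N'=\emptyset$ and $L$ has a packing such that each square of $U$ contains a point interior to none of the copies, add $\mathrm{FILL}(N',U)$ to it. Let $z_b$ be the best profit obtained.
>
> **(c) Stopping test.** If $z_a\ge z_b-2\varepsilon$, return the best solution of Step (a).

**Fig. 1.** The additive scheme. It is analyzed in Sections 2.3 and 2.4.

### 2.1. The algorithm of Lemma 2

Let $\gamma=1/t$ be a small multiple of $\eta$, and let $q:=2\gamma^{-t}$ and $\nu:=\gamma^2/n$. We discard the items of profit below $\gamma/n$, losing at most $\gamma$.

We try every $f\in\{1,\dots,t\}$ and set $s_i:=\gamma^{f+it}$. Let $i^*$ be the first index with $s_{i^*}\le\nu$. We also try every multiple $\xi$ of $s_{i^*}$ in $[0,s_0)$. For $0\le i\le i^*$, the *lines of level $i$* are the vertical lines $x\in\xi+s_i\mathbb Z$. They bound the *columns of level $i$*.

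#### 2.1.1. Cells and rules

A *profile* is a function with values in $[0,1]$ that is affine on each column, with end values that are multiples of $\nu s_{i^*}/q!$. It may jump between columns.

A *cell* $R$ of level $i$ is a region of positive area between two profiles $\varphi\le\psi$, over at most $q$ consecutive columns of level $i$. We require that any two adjacent columns be spanned by a segment lying between $\varphi$ and $\psi$. A cell also carries a mark $b\in\{0,1\}$, and its *rank* is

$$k(R):=2\lceil\log_2(4/|R|)\rceil+b.$$

A cell of rank $k$ has area between $4A_k$ and $8A_k$, where $A_k:=2^{-\lfloor k/2\rfloor}$. The *root* has $\varphi=0$, $\psi=1$ and $b=0$, over the columns of level 0 that cover $[0,1]$. We consider only cells inside the root.

There are two kinds of *rules* for a cell $R$ of rank $k$.

- *Slot.* If $R$ is convex, it may receive one item that *fits* in it. Item $j$ fits if $R+7\gamma(R-R)$ contains a member of $\mathcal A_j$.
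- *Split.* Two further profiles cut $R$ into three layers. The *children* are cells obtained by restricting the layers to intervals of columns, which are disjoint within each layer. If $R$ has a single column, it may first be divided into columns of the next level. Each child must have rank larger than $k$ and area at least $\gamma|R|/(qk^2)$.

A split has at most $3q$ children. There are polynomially many cells and rules.

#### 2.1.2. Types

Let $R$ have rank $k$ and column width $s$, and put $T:=A_k/s$ and $\delta_k:=(qk)^{-3}$. Let $x_R$ be the left end of $R$, and let $\lambda_R(x)=y_R+m_R(x-x_R)$ agree with $\varphi$ on the first column.

We have $\psi-\varphi\le 2|R|/s=O(T)$. On two adjacent columns, $\varphi$ is therefore within $O(T)$ of the spanning segment. So the extensions of its two affine pieces differ by $O(qT)$ over the whole cell. Summing over the columns gives

$$|\varphi-\lambda_R|,\ |\psi-\lambda_R|=O(q^2T). \tag{2}$$

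The *type* of $R$ consists of its level, its rank, its number of columns, and the following values, each rounded down:

- $x_R$ and $y_R$, to multiples of $\delta_k$;
- $m_R$, to a multiple of $\delta_k\max\{1,T/s\}$;
- the end values of $\varphi-\lambda_R$ and $\psi-\lambda_R$ on each column, to multiples of $\delta_kT$.

The type of a rule records its kind and the types of its parent and children. Below, $\mathrm{poly}(k)$ denotes a polynomial that depends only on $\gamma$.

**Lemma 3.** *There are at most $\mathrm{poly}(k)\,A_k^{-1/2}$ rule types whose parent has rank $k$.*

**Proof.** Since $|R|\le qs_i$, the parent has $O(k)$ possible levels. By (2), its other entries, apart from the slope, have $\mathrm{poly}(k)$ possible values. Since $|m_R|\le1/s$, the slope has at most $2+2/(\delta_k\max\{s,T\})$ values, and $\max\{s,T\}\ge A_k^{1/2}$.

Now fix the type of the parent. By (2), the slope of a child lies in a known interval of length $O(q^3)\max\{1,T/s\}$. The child has area at least $|R|/\mathrm{poly}(k)$ and column width at most $s$. So its rank is at most $\mathrm{poly}(k)$, and its slope is rounded with a step of at least $\max\{1,T/s\}/\mathrm{poly}(k)$. Hence each of the at most $3q$ children has $\mathrm{poly}(k)$ possible types. □

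#### 2.1.3. A mixed-integer linear program

Let the variable $x_\pi\ge0$ count the uses of rule type $\pi$, and write $x_\tau$ for the variable of the slot rule of cell type $\tau$. Let $\mathrm{out}_\tau(x)$ and $\mathrm{in}_\tau(x)$ be the resulting numbers of parents and of children of type $\tau$. There is a variable $u_{j\tau}\ge0$ whenever item $j$ fits in some convex cell of type $\tau$. We maximize $\sum p_ju_{j\tau}$ subject to

$$\mathrm{out}_\tau(x)\le \mathrm{in}_\tau(x)+[\tau\text{ is the type of the root}]\quad\text{for all }\tau, \tag{3}$$

$$\sum_j u_{j\tau}\le x_\tau\ \text{ for all }\tau,\qquad \sum_\tau u_{j\tau}\le1\ \text{ for all }j. \tag{4}$$

We require $x_\pi$ to be an integer if its parent has rank at most $k_0$, a constant fixed in Lemma 6. By Lemma 3 the number of integer variables is constant, so the program is solvable in polynomial time [14]. We then round the solution and turn it into a placement, as described next.

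### 2.2. Proof of Lemma 2

**Lemma 4.** *For some $f$ and $\xi$, the program has value at least $z^*-O(\gamma)$.*

**Proof.** Take an optimal family of shapes for the items that were not discarded. Each shape has $x$-extent $e\ge\gamma/n$. Remove the shapes with $e\in(\gamma s_i,s_i/\gamma)$ for some $i$. A shape is removed for at most two values of $f$.

The *level* of a remaining shape is the first $i$ with $e\ge s_i/\gamma$. Then $i\le i^*$, and $e\le\gamma s_{i-1}$ if $i\ge1$. Remove the shapes of level $i\ge1$ that meet a line of level $i-1$. This happens for at most a fraction $2\gamma$ of the values of $\xi$. So for some $f$ and $\xi$, the area removed is at most $4\gamma$.

Replace each shape $S$ of level $i$ by the convex hull $S'$ of its points in $(\xi+s_i\mathbb Z)\times\nu\mathbb Z$. The set $\gamma(S-S)$ contains $\pm(0,\nu)$, and it contains $\pm(s_i,y)$ for some $y$. By (1), each point $z$ of $S^{1-6\gamma}$ is the center of a parallelogram in $S$ with these two vectors as half-sides. The lattice points of this parallelogram have $z$ in their convex hull. Hence $S^{1-6\gamma}\subseteq S'\subseteq S$, which gives $S\subseteq S'+7\gamma(S'-S')$.

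The polygons of level 0 divide the rest of each column of the root into trapezoids, which we call *holes*. These polygons and holes are the *tiles* of the root. Every polygon of higher level lies in one hole. A hole that contains polygons is tiled in the same way, by polygons and holes of the next level, and so on.

We now build a tree of rules. For non-overlapping convex bodies, the relation "lies below on some vertical line through both interiors" is acyclic [15]. Given a cell that is a union of tiles, order its tiles accordingly. Choose a tile such that the earlier tiles and the later tiles each have at most half of the area. The earlier tiles, the chosen tile and the later tiles form three layers.

Cut each layer at the column lines crossed by none of its tiles, and drop the empty parts. Each part is a cell, because a tile that crosses a line spans both adjacent columns. Mark a part with 1 if it is a single tile, and with 0 otherwise. Parts marked 0 are split again. A polygon becomes a slot for its item, and a nonempty hole is split using its own tiles.

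Ranks increase along the tree. Indeed, a child has at most half the area of its parent, unless it is the chosen tile of a cell marked 0. (A tile inside a hole has at most a fraction $2\gamma$ of its area.)

Finally, delete the children that violate the lower bound on the area. Cells of equal rank in the tree do not overlap, so the area deleted is $O(\gamma\sum_k k^{-2})=O(\gamma)$. Counting the rules of each type gives a solution of (3)–(4). □

An integer solution of (3)–(4) defines a *tree of types*. We start from the type of the root and apply the rule types in order of increasing rank, possibly leaving some nodes unused.

**Lemma 5.** *Consider a tree of types, with any type at its top, and with items assigned to slots in which they fit (repetitions allowed). Let $R$ be any cell of the top type, with rank $k$ and column width $s$. We can compute admissible shapes for these items, and affine maps within $O(\gamma)$ of the identity, such that the images do not overlap and lie between $\varphi$ and $\psi+\rho_k|R|/s$. Here $\rho_k:=C/(qk)^2$ for an absolute constant $C$.*

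**Proof.** We use induction on the tree. We first fill a cell $R'$, of the same type as $R$, to which the top rule actually applies. We call the amount added to the upper profile the *excess*.

For a slot, take $R'$ in which the item fits. By (1), a homothety of ratio $1-O(\gamma)$ about a central point of $R'$ moves the shape into $R'$.

For a split, fill the children by induction, and raise each layer by the sum of the excesses of the children in the lower layers. If the level does not change, the total excess is at most $\rho_{k+1}|R'|/s$. Otherwise it is at most $q$ times this. In that case $R'$ is a trapezoid with a vertical chord of length at least $|R'|/s$. By (1), a homothety of ratio $1/(1+3q\rho_{k+1})$ then moves everything into $R'$.

It remains to pass from $R'$ to $R$. Translate $(x_{R'},y_{R'})$ to $(x_R,y_R)$. If $T\le s$, also apply the vertical shear of slope $m_R-m_{R'}$ that fixes this point. The profiles of the two cells now differ by at most $(q+1)\delta_kT$, and we raise the contents by this amount. Since $|R'|\le|R|+2qs\delta_kT$, the excess is at most

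$$(\rho_{k+1}+O(q\delta_k))|R|/s\le\rho_k|R|/s.$$

Apart from the homothety at the slot, the maps used at a node of rank $k$ are within $O(1/(qk^2))$ of the identity. The ranks on a path are distinct, so the composition is within $O(\gamma)$ of the identity. □

**Lemma 6.** *For a suitable constant $k_0$, any solution of the program can be rounded to an integer solution with a loss of at most $\gamma$.*

**Proof.** Let $w(\tau)$ be the largest profit of a tree with top type $\tau$, with repetitions of items allowed. By Lemma 5, $w(\tau)=O(A_k)$ if $\tau$ has rank $k$. In every rule, the value of $w$ at the parent is at least its sum over the children.

Let $y$ be a maximal integer vector with $0\le y\le x$ that satisfies (3), and put $z:=x-y$. If (3) is tight for $y$ at $\tau$, then $\mathrm{out}_\tau(z)\le\mathrm{in}_\tau(z)$. Otherwise, maximality gives $y_\pi=\lfloor x_\pi\rfloor$ for all $\pi$ with parent $\tau$. In this case $\mathrm{out}_\tau(z)$ is at most the number of such $\pi$, and it is zero if $\tau$ has rank at most $k_0$. By Lemma 3,

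$$\sum_\tau w(\tau)z_\tau\le\sum_\tau w(\tau)\bigl(\mathrm{out}_\tau(z)-\mathrm{in}_\tau(z)\bigr)\le\sum_{k>k_0}\mathrm{poly}(k)\,A_k^{1/2}.$$

We choose $k_0$ so that the last sum is at most $\gamma$. Reducing $u$ to the capacities $y_\tau$ loses at most the first sum. With these capacities, (4) is a bipartite matching problem, which has an integer optimum. □

Lemmas 4–6 prove Lemma 2, except for its last sentence. Under the assumption of that sentence, a convex cell $R'$ in which an item fits has an $x$-range containing $[1/3,2/3]$. So this slot and all its ancestors have level 0. Cells of level 0 and equal type have the same left end, because $\delta_k<s_0$. Hence all maps applied after the homothety at the slot are vertical shears.

We center that homothety at the midpoint $c$ of the chord of $R'$ on the line $x=1/2$. To see that $c$ is $O(1)$-central, let $h$ be the length of the chord. Move $c$ to the origin, and shear so that the supporting lines at the ends of the chord are symmetric about the $x$-axis. These lines do not cross for $|x|<1/6$. It follows that $R'$ lies in $[-3/2,3/2]\times[-5h,5h]$ and contains $[-1/60,1/60]\times[-h/3,h/3]$.

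We use the same ratio at every slot. At the end, we apply the homothety of the inverse ratio about $(1/2,0)$ to the whole placement. Each $\Psi_j$ is then a vertical shear. □

### 2.3. The approximation guarantee

The *core* of a copy $P$ is $P^{1-1/K}$. A set of copies of distinct items is *$K$-relaxed* if

- the copies of area larger than $1/K$ form a packing, and
- the cores of all the copies do not overlap and lie within distance $1/K$ of $Q$.

A packing is *$K$-loose* if it contains a set $L$ of at most $K$ copies such that every other copy has distance at least $1/K$ from the copies in $L$ and from $\partial Q$.

**Lemma 7.** *Step (a) produces packings, and $z_a+\sigma$ is at least the profit of every $K$-loose packing. Step (b) produces $K$-relaxed sets, and $z_b+\sigma\ge\mathrm{opt}$.*

**Proof.** In Step (a), the output of FILL lies in $U^+$, so we get a packing. In Step (b), every point of the output of FILL is within $3\sigma$ of a point that is interior to no copy of $L$. By the proof of Lemma 1, such a copy contains a disc of radius $h/12\ge1/(17K)$ about its centroid. Its core is therefore at distance at least $1/(17K^2)>3\sigma$ from its boundary, and the set is $K$-relaxed.

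For the first inequality, take a $K$-loose packing with its set $L$. For the second, take an optimal packing and let $L$ be its items of area larger than $1/K$. In both cases, the union $U$ of the squares that meet the other copies passes the corresponding test. □

The following lemma is our main structural result. We prove it in Section 2.4.

**Lemma 8.** *For every $\varepsilon>0$ there is a number $K(\varepsilon)$ with the following property. If $K\ge K(\varepsilon)$, then from any $K$-relaxed set one can delete items of total area at most $\varepsilon$, and rearrange the others into a $K$-loose packing.*

**Theorem 1.** *For convex polygons with profits $0\le p_j\le|P_j|$, algorithm $\mathrm{APTAS}_{\rm CKP}$ returns a packing of profit at least $\mathrm{opt}-3\varepsilon$, in polynomial time for every fixed $\varepsilon$.*

**Proof.** When the algorithm stops, $z_a\ge z_b-2\varepsilon\ge\mathrm{opt}-3\varepsilon$. If $K\ge K(\varepsilon)$, Lemmas 7 and 8 give $z_a\ge z_b-\varepsilon-\sigma$, so the algorithm stops. Each round takes polynomial time for fixed $K$. □

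Note that the algorithm does not need to know $K(\varepsilon)$.

### 2.4. Proof of Lemma 8

Suppose that there are counterexamples for some $\varepsilon$ and for arbitrarily large $K$. We pass to subsequences whenever needed.

#### 2.4.1. The limit configuration

We may assume that the $j$-th largest area converges to some $a_j$, for each $j$. Choose $m\ge0$ such that $a_1,\dots,a_m>0$ and $\sum_{j>m}a_j<\varepsilon/2$. For large $K$, the $m$ largest copies form a packing. They converge to non-overlapping convex bodies in $Q$. The *obstacles* are these bodies and the four closed half-planes outside the sides of $Q$. Let $\Omega$ be the complement of their union.

Delete the items in positions $m+1,\dots,m_K$, where $m_K\to\infty$ so slowly that their total area stays below $\varepsilon/2$. Call the later items *small*. Their areas tend to zero uniformly.

For each small copy $P$, put mass $|P|$ on its core. This defines a measure on the space of nonempty compact convex subsets of $[-1,2]^2$, which is compact in the Hausdorff metric. Let $\mu$ be a weak limit of these measures, and call the elements of its support *members*.

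Members are limits of cores. So they are segments or points, and they avoid the interiors of the obstacles. Any two are weakly separated by a line, so no two segments *cross*, that is, meet transversally at a point interior to both. The cores inside an open neighborhood of a set have total area at most that of the neighborhood. Hence

$$\mu\{S:S\subseteq F\}\le|F|\quad\text{for every compact set }F. \tag{5}$$

It suffices to find compact sets $X_0,\dots,X_r$ and rigid motions $g_0,\dots,g_r$ such that

- the sets $g_iX_i$ are pairwise disjoint subsets of $\Omega$, and
- the members contained in no $X_i$ have mass less than $\varepsilon/2$.

Indeed, take small open neighborhoods of the $X_i$ whose images still have positive distance from each other and from the obstacles. Assign each small item to a neighborhood that contains its core, if there is one. For large $K$, the unassigned items have area less than $\varepsilon/2$, and we delete them. Scaling the plane by $(1-1/K)^{-1}$ turns the cores into non-overlapping copies and moves them by $o(1)$. We then apply the motions $g_i$ and add the $m$ largest copies. The result is a $K$-loose packing, a contradiction.

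In what follows, we discard sets of arbitrarily small mass a bounded number of times.

#### 2.4.2. Leaves

For a small $\delta>0$, discard the members whose length is in $(0,\delta)$. Let $\Lambda$ be the compact set of members of length at least $\delta$. Call a line *exceptional* if it contains some $S\in\Lambda$ whose relative interior meets an obstacle, or meets a member of $\Lambda$ not on that line.

There are only countably many exceptional lines. To see this, choose a T-shaped figure for each of them. Its bar is a piece of $S$ centered at the point of contact. Its stem leads from that point, transversally, into the interior of the obstacle or along the other member. No member crosses a bar or a stem.

Among uncountably many such figures, some figure $T$ would be a limit of others. The bar of a nearby figure $T'$ lies on a different line and does not cross the bar of $T$. So, near the center, it passes strictly on one side of that bar. If this is the side of the stem, the bar of $T'$ crosses the stem of $T$. Otherwise, the bar of $T$ crosses the stem of $T'$. Both are impossible.

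Let $\Lambda'$ consist of the members of $\Lambda$ on non-exceptional lines. By (5), $\Lambda\setminus\Lambda'$ has mass zero. A member of $\Lambda'$ meets obstacles and non-collinear members of $\Lambda'$ only at its endpoints.

For an endpoint $z$ of a member of $\Lambda'$, count the directions in which members of $\Lambda'$ start from $z$, and add the number of obstacles containing $z$. Call $z$ a *hub* if the total is at least three. A hub is interior to no member of $\Lambda'$.

There are only countably many hubs. Attach three legs to each hub, one for each of three things counted:

- along a member, a leg of length $\delta/3$;
- in a bounded obstacle, a leg going halfway to a fixed interior point;
- in a half-plane, a normal segment.

Legs of distinct hubs are disjoint. In particular, if two collinear legs along members met, one hub would be interior to the member of the other. The claim follows from Moore's theorem that a family of disjoint triods in the plane is countable [16].

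On each non-exceptional line, take the components of the union of the members of $\Lambda'$ lying on it, and cut them at the hubs. The resulting closed segments are the *leaves*. Each member of $\Lambda'$ lies in exactly one leaf.

A leaf meets obstacles and other leaves only at its ends. Indeed, an interior point of contact could not be interior to a member. By compactness of $\Lambda$, members would then start from it in both directions along the leaf, so it would be a hub.

The map from members to leaves is Borel, since components depend upper semicontinuously on members and the hubs are countable. By Lusin's theorem, after discarding a small mass we may assume that this map is continuous on a compact set. We are left with a compact family of leaves that carries the image of $\mu$. By (5), this measure has no atoms.

#### 2.4.3. Velocities

Let $z$ be an end of a leaf, and let $e$ be the unit vector pointing from $z$ into the leaf. Exactly one of the following cases holds, and it determines a vector $v$.

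- *Hub:* $z$ is a hub. Put $v:=0$.
- *Free end:* $z$ is not a hub, and lies on no obstacle and no other leaf of the family. Put $v:=-e$.
- *Bend:* $z$ is not a hub, and is an end of one other leaf of the family, with inward vector $e'\ne\pm e$. Put $v:=-e-e'$. Both leaves get the same $v$.
- *Wall:* $z$ is not a hub, and lies on one obstacle. Separating the leaf from the obstacle gives a unit outer normal $\mathbf n$ of the obstacle at $z$ with $\mathbf n\cdot e\ge0$. Put $v:=\mathbf n-e$.

In all cases $v\cdot e\le0$. Call the end *stiff* if equality holds. This happens only at hubs, and at walls with $\mathbf n=e$.

Suppose a leaf has two stiff ends. If one is a hub, the other is a hub or the point of an obstacle nearest to that hub. There are countably many such leaves, and we discard them. If both ends are walls, we call the leaf a *rung*. A rung is a shortest segment between two obstacles. So the rungs between a given pair of obstacles are translates of each other, and they cross at right angles one strip that separates the pair.

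For every other leaf, with data $(v_1,e_1)$ and $(v_2,e_2)$ at its ends, put

$$a:=-\tfrac12(v_1\cdot e_1+v_2\cdot e_2)>0.$$

The end velocities $v_1+ae_1$ and $v_2+ae_2$ preserve the length of the leaf to first order. They therefore define an infinitesimal rigid motion.

All these data can be chosen as Borel functions of the leaf. By Lusin's theorem again, we keep a compact family on which they are continuous. On this family, the kinds of the ends, the hubs and obstacles involved, and the property of being a rung are locally constant. In particular, only finitely many hubs occur, $a$ is bounded away from 0, and the angles at bends are bounded away from $0$ and $\pi$.

#### 2.4.4. Separating the leaves

Discarding a small mass, we divide the leaves other than rungs into finitely many disjoint compact *bundles* of very small diameter. A leaf has at most one hub, and is determined by this hub and its direction. For the leaves at a hub, we let the bundles correspond to disjoint short closed arcs of directions. We choose these arcs to avoid the closed tangent cones of the obstacles containing the hub.

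Move each bundle rigidly for a time $t$, with the initial velocity field of one of its leaves. For a bundle at a hub, we use a rotation about the hub followed by a translation by $tae$. As the bundles are small, the velocity at each end of each leaf is as close to $v+ae$ as we wish.

We claim that, for all small $t>0$, the moved bundles are disjoint from each other and from the obstacles. Otherwise there are collisions at times tending to 0. By compactness, they converge to a contact at an end $z$ of a leaf. There are three cases.

*The point $z$ is a hub.* Slightly widen the arcs at $z$ to obtain disjoint open convex cones that avoid the obstacles containing $z$. For small $t$, each moved bundle at $z$ lies in its own open cone. So there is no collision.

*The point $z$ is a wall.* Each leaf of the bundle lies on the outer side of its own supporting line. Near $z$, the velocity has a positive component along the normal of that line, because $\mathbf n\cdot(v+ae)=1-(1-a)\,\mathbf n\cdot e\ge\min\{a,1\}$. So the points near $z$ move strictly off the obstacle.

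*The point $z$ is a bend.* Consider two leaves close to the two that meet at $z$. Let $\alpha$ and $\beta$ be the signed distances, measured inward from their ends, to the intersection point of their lines. These are smooth functions of the leaves and of $t$. At $t=0$ we have $\min\{\alpha,\beta\}\le0$, since leaves do not cross. For the limit pair, where $\alpha=\beta=0$, differentiation gives

$$v+ae+\dot\alpha e=v+a'e'+\dot\beta e',$$

up to an arbitrarily small error. So $\dot\alpha$ and $\dot\beta$ are close to $-a$ and $-a'$, and they remain negative nearby. Hence $\min\{\alpha,\beta\}<0$ for small $t>0$, and the two leaves do not meet. This proves the claim.

Next we treat the members that are points. Those on the remaining leaves move with these leaves. By (5), the boundaries of the obstacles carry no such mass. So all but a small mass of the other points lie in a compact set $X_0\subseteq\Omega$ that is disjoint from the remaining leaves. We do not move $X_0$.

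Finally, consider the rungs between one pair of obstacles. Their union is compact. It has positive distance from $X_0$, from all other remaining leaves, and from all other obstacles. In suitable coordinates, the rungs have the form $[0,\ell]\times\{y\}$.

For a small $\theta>0$, cut the $y$-axis into intervals of length $\theta^2$, and keep the rungs in the closed middle part of length $(1-\theta)\theta^2$ of each interval. By (5), this loses mass $O(\theta)$. Rotate each group by $\theta$ about the center of its rectangle. The groups stay disjoint because $\cos\theta>1-\theta$. They leave both obstacles because $\ell\cos\theta+\theta^2\sin\theta<\ell$.

Let $X_1,\dots,X_r$ be the unions of the bundles and of the groups of rungs. For small $t$ and $\theta$, all the requirements of Section 2.4.1 hold. □

## 3. Reaching an absolute PTAS

Theorem 1 suffices when $V$ is at least a constant. When $V$ is tiny, the only items that compete for space are almost as long as the diagonal. We study their structure in Section 3.1, and give the algorithm in Section 3.2.

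We apply a similarity so that $Q=\{|x|+|y|\le1\}$, scaling the profits with the areas. We also discard the items that do not fit in $Q$ on their own.

### 3.1. Structural results

Let $u>0$ be small. An item is *critical* if its diameter is at least $2-u$, and *free* if its diameter is at most $2-100u$. Put $I:=[-1+3u,1-3u]$.

**Lemma 9.** *Let $V\le u$. After a possible quarter turn of a packing, each critical copy in it lies in the strip $|y|\le4u$ and has an $x$-range containing $I$.*

**Proof.** Both ends of a diameter have norm at least $1-u$. A point of $Q$ with $|x|\ge|y|$ has squared norm at most $1-|y|$. So such an end has $|y|\le2u$ and $|x|\ge1-3u$. Thus each diameter joins the neighborhoods of two opposite corners. All copies use the same pair of corners, since diameters cannot cross. Finally, an item of area at most $u$ lies within distance $2u$ of its diameter. □

**Lemma 10.** *If $V\le u$, then all free items can be packed outside the strip $|y|\le4u$, in polynomial time.*

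**Proof.** Consider first free items of total area at most $2u$. Enclose each in a rectangle along its diameter. These rectangles have total area at most $4u$.

Those of length at least $1/10$ have total height at most $40u$. We stack them between $y=5u$ and $y=50u$, where $Q$ has width at least $2-100u$. We pack the others by Next Fit Decreasing Height in a strip of width $1/2$. The height used is at most twice the area divided by the width, plus the largest height [17]. This is at most $16u+1/10$, so they fit in $[-1/4,1/4]\times[-1/2,-1/4]$. Both packings leave room to round the positions to rationals.

Each item has area at most $u$. So if the free items had total area above $2u$, some subset would have area in $(u,2u]$. This subset could be packed, contradicting $V\le u$. □

It remains to treat the critical items.

*Lines.* A *line* now means the graph of an affine function $\ell$. We identify it with the pair $(\ell^-,\ell^+)$ of its values at the ends of $I$. We compare such pairs coordinatewise, and put $\|\ell\|:=|\ell^-|+|\ell^+|$.

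A convex body is *long* if its $x$-range contains $[-1/2,1/2]$ and it lies in $[-1,1]\times[-Cu,Cu]$, for a large absolute constant $C$. Two non-overlapping long sets are separated by a line of norm $O(u)$, so one lies below the other. We will use the following consequence of convexity, and its mirror image.

**(E)** Suppose a long set lies below a line of norm $O(u)$ over an interval containing $I$. Then, at distance $d$ from that interval, it rises at most $O(ud)$ above the line.

To check (E), join the point in question to a point of the set on $x=0$.

The *tips* of a long set $P$ are a leftmost and a rightmost point. Its *spine* $\pi(P)$ is the line through them. The *margin* of a point is $1-|x|-|y|$, and the margin of a set is the minimum over its points. If $P$ has $x$-extent $e=2-O(u)$, then

$$\text{the margins of the two tips add up to }\ 2-e-\|\pi(P)\|+O(u^2). \tag{6}$$

The set $P$ lies within vertical distance $O(|P|)$ of its spine. So its margin is the smaller of the margins of its tips, up to $O(|P|)$.

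*Stacks.* The critical copies of a packing are ordered from bottom to top, and their spines increase in this order. A *stack* is a sequence $P_0,\dots,P_{r+1}$ of such copies, in this order, along which neither coordinate of the spine changes sign (zero counts as positive).

Let $\ell_j$ separate $P_j$ from $P_{j+1}$. Then $\ell_0\le\dots\le\ell_r$. For $1\le j\le r$, put $w_j:=\ell_j-\ell_{j-1}$. We have

$$\ell_{j-1}\le\pi(P_j)\le\ell_j\qquad\text{and}\qquad|P_j|=O(\|w_j\|). \tag{7}$$

Write $\Delta:=\ell_r-\ell_0=(A,B)$. We assume $A\le B$; otherwise all constructions are mirrored from left to right. Note that $B\le8u$.

*Charts.* The left end of a stack may be far narrower than its right end, so we magnify it by a projective map. Choose $\alpha\in\{2^iu:i\in\mathbb Z\}$ with $A+24u^2\le\alpha<2(A+24u^2)$. Let $\omega$ be the affine function with $\omega(-1)=\alpha$ and $\omega(1)=u$. The *chart* of the stack is

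$$\Phi(x,y)=(X,Y):=\left(\frac{u(1+x)}{2\omega(x)},\ \frac{y-\ell_0(x)}{\omega(x)}\right).$$

It maps the strip $|x|\le1$ onto the strip $0\le X\le1$ and preserves convexity. Direct calculation gives the following properties.

- A vertical shear of the chart with coefficients at most $\eta$ corresponds to a vertical shear of the bin with coefficients $O(\eta u)$.
- A line $\ell$ with $|\ell-\ell_0|=O(\omega)$ on $[-1,1]$ has slope $O(1)$ in the chart. This includes all lines with $\ell_0\le\ell\le\ell_r$.
- We have $dX/dx=u\alpha/(2\omega^2)=O(1/u)$, and the image of $[-1+6u,1-6u]$ contains $[1/4,3/4]$.

The *$c$-halo* of a convex set $S$ is the preimage of $(\Phi(S)+[-c,c]^2)\cap\{0\le X\le1\}$. It is convex. A *slide* is a horizontal translation followed by a vertical shear of slope $O(u)$.

**Lemma 11.** *For every $\rho>0$ there are computable $c,\mu,u_0>0$ such that the following holds for $u\le u_0$. Consider a stack of items of area at most $\mu u$ each. Consider also a family of long sets, called obstacles, each lying below or above the whole stack. We can delete items of total area $O(\rho u)$ and slide the others so that*

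- *they do not overlap and have margin at least $cu$;*
- *they satisfy $|Y|=O(1)$ in the chart, with a bound independent of $C$;*
- *their $c$-halos lie above the lower obstacles and below the upper ones.*

In the proof, we first delete $P_0$ and $P_{r+1}$. By (7), we may assume that $B\ge\rho u$. Let $\kappa$ be a small constant multiple of $\rho^2$, with $\rho/\kappa$ an integer, and let $M$ be a large constant multiple of $1/\kappa$. The numbers $c$, $\mu$ and $u_0$ are chosen last. There are two cases.

#### 3.1.1. Proof of Lemma 11 when $A\ge Mu^2$

In this case, $\Delta(x)\ge A/2$ and $\Delta(x)\ge\rho\,\omega(x)$ on $[-1,1]$. Let $o$ be the point of the box $\{\ell:\ell_0\le\ell\le\ell_r\}$ that is coordinatewise nearest to zero. For $\ell$ in this box, define

$$\tau(\ell):=\frac{(\ell-\ell_0)^-}{2A}+\frac{(\ell-\ell_0)^+}{2B},\qquad F(\ell):=(1-\rho-\kappa)\ell+\rho o+\kappa\Bigl(\ell_0+\frac{1+\tau(\ell)}3\Delta\Bigr).$$

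For $p\le p'$ in the box, put $d:=\tau(p')-\tau(p)$. Then $\|p'-p\|\le16ud$, and

$$F(p')-F(p)=(1-\rho-\kappa)(p'-p)+\kappa d\Delta/3. \tag{8}$$

Delete the at most $1/\kappa$ items for which the interval $(\tau(\ell_{j-1}),\tau(\ell_j))$ contains a multiple of $\kappa$. The others form at most $1/\kappa$ runs. Each run lies between two of the lines $\ell_j$, say $p\le p'$, with $d\le\kappa$. Delete the runs with $\|p-o\|\le\rho u$. By (7), their total area is $O(\rho u)$.

In each remaining run, keep a subset with $\sum w_j\le(1-\rho-\kappa)(p'-p)$. This is a knapsack problem with two constraints, and taking a fraction $1-\rho-\kappa$ of every item is feasible for its relaxation. Rounding down an optimal basic solution loses at most two more items. Overall we have lost area $O(\rho u+\mu u/\kappa)=O(\rho u)$.

Starting from the line $F(p)$, give the kept items of the run consecutive lanes of vertical widths $w_j(x)+C'u\|w_j\|$. For a large absolute constant $C'$, these widths are nonnegative on $[-1,1]$. Moreover, item $j$ can be sheared into its lane after any horizontal translation by at most $8u$. By (8), the space left below $F(p')$ is at least

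$$\kappa dA/6-O(u^2d)\ge0$$

everywhere on $[-1,1]$. The same estimate without lanes shows that $F(\ell_j)(x)$ is nondecreasing in $j$ for all $x\in[-1,1]$. Hence no two lanes overlap.

The old spine of an item is within $O(\kappa u)$ of $p$, and its new spine is within $O(\kappa u)$ of $F(p)$. By the choice of $o$,

$$\|F(p)\|\le\|p\|-\rho\|p-o\|+O(\kappa u)\le\|p\|-\rho^2u+O(\kappa u).$$

By (6), the margins of the two tips now add up to at least $\rho^2u/2$. We choose the horizontal translation that makes them equal. The item then has margin at least $\rho^2u/8$.

Finally, $F(\ell_0)-\ell_0$ and $\ell_r-F(\ell_r)$ are at least $\kappa\Delta/3-O(u^2)\ge\kappa\Delta/4$ on $[-1,1]$. By (E), the obstacles enter the region between $\ell_0$ and $\ell_r$ by at most $O(u^2)\le\kappa\Delta/8$. In the chart, the items are thus separated from the obstacles by bands of bounded slope and of height at least $\kappa\rho/8$. This proves the claim on halos for small $c$. □

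#### 3.1.2. Proof of Lemma 11 when $A<Mu^2$

Here the stack is a fan, and there may be no spare room at its left end. We pull the fan to the right, and make room for this by turning its right end toward the corner of the bin.

*Windows.* Call $\pi(P_j)^+$ the *height* of item $j$. By (7), the items with heights in an interval of length $\lambda$ have total area $O(\lambda+A+\mu u)$. If two heights differ by at least $\kappa u$, the higher spine has a slope larger by at least $\kappa u/3$.

Cut the range of heights at the multiples of $\rho u$ into *windows*, and at the multiples of $\kappa u$ into *subwindows*. In each nonempty subwindow, pick an item whose left tip is leftmost. In each window, sort the picked items by their left tips, from left to right.

If a window has fewer than three picked items, delete it with all its items. Otherwise, delete the items in the subwindows of the first two, and call the abscissa of the third left tip the *depth* of the window. The area lost is $O(\rho u)$.

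No remaining item extends to the left of the depth of its window. Two of the first three picked items lie in non-adjacent subwindows. We call the region between their spines the *wedge* of the window.

Let $z$ be the abscissa measured from the smallest depth. All depths then lie in $[0,3u]$. The wedge of a window of depth $d$ has vertical width at least $\kappa u(z-d)/3$ for $z\ge d$.

For $z\ge d$ and $x\le1-3u$, the two sides of the wedge lie inside items of the original stack. So in this range the wedge separates the lower windows and lower obstacles from the higher windows and upper obstacles. For $x>1-3u$, (E) allows an error of $O(u^2)$. This is negligible against $\kappa uz$ there, and it is absorbed in the estimates below.

*Three parts.* Let $\zeta$ be a small constant multiple of $\kappa$. Consider the thresholds $u,\zeta^2u,\zeta^4u,\dots$. There are $O(1/\rho)$ windows. So among the first $O(1/\rho)$ thresholds there are consecutive ones, $D$ and $D'=\zeta^2D$, with no depth in $(D',D]$. Put $t:=\zeta D$. Then $t/u$ is bounded below in terms of $\rho$.

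The *inner* windows are the lowest and the highest window of depth at most $D'$. The *outer* windows are the lowest and the highest remaining window. Delete the items of these at most four windows, at a cost of $O(\rho u)$. All heights are now at least $\rho u$ in absolute value.

The inner wedges divide the remaining items into a lower, a middle and an upper part. The lower and upper parts lie in $z\ge D$. The inner wedges have width at least $\kappa uz/4$ for $z\ge t/2$. The outer wedges have width at least $\kappa uz/4$ for $z\ge12u$.

Let $\pi$ and $\pi'$ be the sides of the inner wedges that bound the middle part from below and from above, with slopes $m$ and $m'$. If the middle part is nonempty, then $m\le m'$. We apply the slide

$$(z,y)\mapsto(z+t,\ y\mp tz+\lambda),$$

where the sign is chosen to move the right tips toward the $x$-axis. We take $\lambda:=\kappa uD/32$ for the lower part, $\lambda:=mt$ for the middle part, and $\lambda:=-\kappa uD/32$ for the upper part.

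*Margins.* A left tip moves to the right by $t$ and vertically by $O(u^2)$. A right tip moves to the right by $t$, and toward the $x$-axis by $2t+O(u^2)$. So both gain margin $t-O(u^2)$, and every item has margin at least $t/2$.

Before the slide, the items lie between $\ell_0-O(u^2)$ and $\ell_r+O(u^2)$. Relative to these lines, the slide moves them by $O(u^2+uz)=O(\omega)$. Hence $|Y|=O(1)$.

*Separation.* By (E), the middle part initially lies between $\pi-O(uD')$ and $\pi'+O(uD')$. Since $m\le m'$, the translation by $(t,mt)$ preserves these bounds. After the slide, the middle part lies in $z\ge t$, and it enters each inner wedge by at most

$$tz+O(uD')=O(\zeta uz)\le\kappa uz/16.$$

Relative to any line of slope $O(u)$, the other two parts move by at most

$$\kappa uD/32+O(ut)+tz\le\kappa uz/16,$$

because they lie in $z\ge D$. Thus the inner wedges keep the three parts apart. They also keep the middle part away from all obstacles, the lower part away from the upper obstacles, and the upper part away from the lower obstacles.

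Now consider an item of the lower part and a lower obstacle. For $z\ge12u$, the lower outer wedge keeps them apart. For $z\le13u$, take a line that separated them before the slide. Relative to this line, the item has been lifted by at least $\kappa uD/32-O(ut)\ge\kappa uD/64$. The upper part is symmetric.

*Halos.* We have $\omega=O(Mu^2+uz)$. So for $z\ge t/2$, the ratio $\kappa uz/\omega$ is at least a positive constant that depends on $\rho$. The sides of the wedges, also when shifted by $\pm\kappa uz/16$, have bounded slopes in the chart.

On the region where $z\le14u$ and $|Y|=O(1)$, the chart is bi-Lipschitz equivalent to the coordinates $(z/u,\ (y-\ell_0(-1))/u^2)$, with a constant that depends only on $M$. For small $c$, the halos therefore stay in $z\ge t/2$. They enter each wedge by at most $\kappa uz/8$ in the range where it is used, and for $z\le12u$ they stay on the correct side of the separating lines. This completes the proof. □

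### 3.2. The complete algorithm

**Lemma 12.** *For every $\varepsilon>0$ there is a computable $u_1(\varepsilon)>0$ with the following property. If $V\le u\le u_1(\varepsilon)$, we can find in polynomial time a packing of critical items whose profit is within $O(\varepsilon u)$ of the best such packing.*

**Proof.** *Structure.* Put $\mu_0:=\varepsilon$. Let $\mu_{i+1}\le\varepsilon\mu_i$ be a valid value of $\mu$ in Lemma 11 for $\rho=\varepsilon\mu_i$. Consider an optimal packing of critical items, positioned as in Lemma 9. For some $i<1/\varepsilon$, its items with areas in $(\mu_{i+1}u,\mu_iu]$ have total area at most $\varepsilon u$. Delete them.

Let $L$ be the set of its items of area above $\mu_iu$. It has at most $1/\mu_i$ elements. Cutting at the items of $L$ and at the sign changes divides the other items into $O(1/\mu_i)$ stacks. We delete the stacks with fewer than three items.

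Apply Lemma 11 to the stacks one at a time. The obstacles are the copies of $L$, the halos from the stacks already treated, and the items of the stacks not yet treated. Halos are long sets if $C$ is large enough. In total we lose area $O(\varepsilon u)$.

In the chart $\Phi_g$ of stack $g$, draw a grid of mesh $c/3$. Let $U_g$ be the union of the squares that meet the items, and let $U_g^+$ also include the adjacent squares within $0\le X\le1$. The region $\Phi_g^{-1}(U_g^+)$ is covered by the halos of stack $g$. So these regions overlap neither each other nor the copies of $L$.

*Algorithm.* We guess $i$, the set $L$, and the number of stacks. For each stack we guess its left-right orientation, $\alpha$, $U_g$, and the two coordinates of $\ell_0$ up to $cu/20$. There are polynomially many guesses.

Using (R), we find a packing of $L$ and lines $\ell_0$ in the guessed ranges, such that the regions $\Phi_g^{-1}(U_g^+)$ overlap neither each other nor this packing. These lines need not be the true ones. However, shearing each stack by the difference restores its position in the chart and leaves a margin of at least $cu/2$.

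For a critical item $j\notin L$, call $\Phi_g(S)$ admissible if

- $S$ is a slid copy of $P_j$ with $x$-extent at least $2-6u$ and margin at least $cu/2$, and
- $\Phi_g(S)\subseteq U_g$.

These conditions can be tested by (R). Place the charts in disjoint horizontal bands, and rescale them vertically into the unit square.

The $X$-range of every admissible shape contains $[1/4,3/4]$. By concavity, the chord of $S$ on $x=0$ has length at least $|P_j|/6$. So the admissible shape has area at least $c'p_j/u$, for a constant $c'$ that depends on $\varepsilon$. We apply Lemma 2 with profits $c'p_j/u$ and a sufficiently small constant $\eta$. In the original units, this loses a profit of at most $\varepsilon u$.

The maps returned are vertical shears. Back in the bin, the items of each stack $g$ are therefore non-overlapping images of copies under shears of slope $O(u)$. They have margin at least $cu/4$, and their chart images lie within $c/6$ of $U_g$.

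Enlarge each stack by a factor $1+O(u^2)$ about the point $(0,\ell_0(0))$. By Lemma 1(ii), each enlarged set contains a true copy of its item, which we find by (R). The enlargement changes margins by $O(u^2)$ and chart coordinates by $O(u)$. For small $u$, stack $g$ thus stays inside $Q\cap\Phi_g^{-1}(U_g^+)$, and we have a packing. □

The complete scheme is shown in Fig. 2. We take $u_1$ small enough for Lemmas 9 and 10 to apply.

```
procedure PTAS_CKP(N, ε)
    ε' := ε · 100^(-1/ε);   v0 := u1(ε') · 100^(-1/ε);
    run APTAS_CKP with accuracy ε·v0 and record the packing;
    for each v = 2^i · max_j |P_j|, 0 ≤ i ≤ ⌈log2 n⌉, with v ≤ 2·v0 do
        for each u = 100^k · v, 0 ≤ k < 1/ε do
            pack critical items by Lemma 12 with accuracy ε';
            add all free items by Lemmas 9 and 10;
            record the result if it is a packing;
    return the most profitable packing recorded.
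```

**Fig. 2.** The PTAS for the CKP.

**Theorem 2.** *Let the items be convex polygons that may be translated and rotated by any angle, with profits $0\le p_j\le|P_j|$, and let the bin be a square. For every fixed $\varepsilon$, $\mathrm{PTAS}_{\rm CKP}$ runs in polynomial time and returns a packing of profit at least $\mathrm{opt}-O(\varepsilon)V$. In particular, the CKP has a PTAS when profits equal areas, and more generally when the profit/area ratios differ by at most a fixed factor.*

**Proof.** If $V\ge v_0$, the first packing recorded is good enough, by Theorem 1. Otherwise, some value $v\in[V,2V]$ is tried. All the corresponding values of $u$ satisfy $V\le u\le u_1(\varepsilon')$.

For these $1/\varepsilon$ values, the intervals $(2-100u,2-u)$ are disjoint. So for one of them, the items of an optimal packing that are neither critical nor free have area at most $\varepsilon V$. For this $u$, all free items are packed, and the loss on the critical items is $O(\varepsilon'u)=O(\varepsilon V)$.

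For the last statement, suppose that the ratios differ by at most a factor $r$. Scale the profits so that $|P_j|/r\le p_j\le|P_j|$. Then $V\le r\cdot\mathrm{opt}$, and it suffices to run the algorithm with accuracy proportional to $\varepsilon/r$. □

## 4. Conclusions

With area profits, a square bin and free rotations, neither rectangular shapes nor fatness is needed for an approximation scheme. Our bound on the running time is not explicit, because $K(\varepsilon)$ in Lemma 8 comes from a compactness argument. A quantitative proof of that lemma would be of interest.

We do not settle the case of convex polygons that may only be translated, since Lemmas 1 and 8 both use small rotations. Nor do we settle the case of arbitrary profits, since every loss in our analysis is charged to area.
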